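# Optimal complexity of generalized conditional gradient methods for multiobjective composite problems with unequally convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective problems in which each objective is the sum of a convex regularizer and a possibly nonconvex function with a $\nu$-Hölder continuous gradient. Generalized conditional gradient methods are known to bring the gap function below $\varepsilon$ in $O(\varepsilon^{-1-1/\nu})$ iterations. We ask whether curvature in only some of the regularizers improves this bound. We first show that if a single regularizer is strongly convex, or merely their sum is, then the existing methods need only $O(\varepsilon^{-1/\nu})$ iterations. We then give each objective its own Hölder exponent and its own degree of uniform convexity, and determine the exact complexity exponent. It is attained by a parameter-free method. No first-order algorithm, deterministic or randomized, can improve it if the output must dominate the starting point.

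## 1 Introduction

A multiobjective descent method starts from a given point and improves all the objectives together [8]. Its output is therefore an approximately Pareto stationary point that is no worse than the starting point in any objective. Minimizing a weighted sum gives no such guarantee. On the other hand, every step must suit every objective, so one expects the least favourable objective to set the pace.

We examine this expectation for the problem

$$
\min_{x\in\mathbb R^n}\ F(x)=G(x)+H(x), \tag{1}
$$

with components $f_i=g_i+h_i$, $i=1,\dots,m$. Each regularizer $g_i$ is proper, convex and lower semicontinuous, and each $h_i$ is continuously differentiable. The set $\Omega=\operatorname{dom}(G)$ is nonempty and compact, with diameter at most $D$.

Assunção, Ferreira and Prudente [2, 3] introduced conditional gradient methods for (1), with a gap function $\theta$ as the stopping criterion. Chen, Tang and Yang [6] extended them to $\nu$-Hölder gradients. Their parameter-dependent method (PGM-CondG) and parameter-free method (FGM-CondG) reach $|\theta|<\varepsilon$ in $O(\varepsilon^{-1-1/\nu})$ iterations, and in $O(\varepsilon^{-1/\nu})$ iterations if $H$ is convex. A step size that uses the individual Lipschitz constants appears in [7]. For projected and proximal gradient methods, the bounds in [1, 12, 15] are governed by the smallest Hölder exponent.

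When $m=1$, curvature of the regularizer helps even without convexity of $H$. Ghadimi [9] treated strongly convex regularizers. Ito, Lu and He [11] proved the bound $O(\varepsilon^{-(1+1/\nu)(1-1/\rho)})$ for a regularizer that is uniformly convex of degree $\rho$. For $m\ge2$, the curvature-based rates that we know of require curvature in every objective or in the common feasible set [5, 10, 16].

In (1), however, each objective has its own regularizer. One may carry a ridge penalty while another carries a polyhedral term, such as those tested in [6]. This leads to our question: *does the curvature of one regularizer help the whole problem, and by exactly how much?* We work under the following assumptions, with uniform convexity as in Definition 2.1.

- **(A1)** For each $i$, there is $\nu_i\in(0,1]$ with $\|\nabla h_i(x)-\nabla h_i(y)\|\le M\|x-y\|^{\nu_i}$ for all $x,y\in\Omega$.
- **(A2)** The sum $g_1+\dots+g_m$ is $(\mu,\rho)$-uniformly convex on $\Omega$, where $\mu>0$ and $\rho\in[2,\infty)$.
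- **(A3)** Each $g_i$ is $(\mu,\rho_i)$-uniformly convex on $\Omega$, where $\rho_i\in[\rho,\infty]$.

Assumption (A3) is no restriction, because $\rho_i=\infty$ means plain convexity. Assumption (A2) holds as soon as one regularizer is uniformly convex. It can also hold when none is, for example when each objective penalizes only its own block of variables.

Put $q_i=1+1/\nu_i$ and $1/\infty=0$. The answer to our question is the exponent

$$
p=\max_{1\le i\le m}p_i,\qquad
p_i=\begin{cases}
q_i\left(1-\dfrac1\rho\right), & \rho\ge q_i,\\[2mm]
\dfrac1{\nu_i}-\dfrac{q_i-\rho}{\rho_i}, & \rho<q_i.
\end{cases} \tag{2}
$$

Our contributions are the following.

- We prove that PGM-CondG and FGM-CondG, without any change, need $O(\varepsilon^{-1/\nu})$ iterations when (A2) holds with $\rho=2$. This is the order obtained in [6] for convex $H$, but here no $h_i$ has to be convex.
- We give a parameter-free method that needs $O(\varepsilon^{-p})$ iterations and function evaluations under (A1)–(A3).
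- We prove a matching lower bound $\Omega(\varepsilon^{-p})$ for every $m\ge2$ and every choice of the exponents, in high dimension and for $\mu$ below a fixed threshold. It covers all randomized first-order algorithms whose output dominates the starting point, even those that know $G$ completely.

Formula (2) contains a threshold. If $\rho\ge\max_iq_i$, then the degrees $\rho_i$ play no role, and one uniformly convex regularizer is as good as $m$ of them. This always happens for Lipschitz gradients. Below the threshold, which only Hölder gradients can reach, the other objectives receive just part of the benefit. Table 1 illustrates both situations.

**Table 1.** Complexity exponents for nonconvex $H$ with $\nu_1=\dots=\nu_m=\nu$.

| Regularizers | General $\nu$ | $\nu=1$ | $\nu=1/2$ |
|---|---|---|---|
| All convex [6] | $1+1/\nu$ | 2 | 3 |
| One, or the sum, strongly convex | $1/\nu$ | 1 | 2 |
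| All strongly convex | $(1+\nu)/(2\nu)$ | 1 | 3/2 |

Section 2 collects notation and preliminary results. Sections 3 and 4 analyze the parameter-dependent and the parameter-free methods. Section 5 proves the lower bound, using a function constructed in Appendix A. Section 6 concludes.

## 2 Notations and Preliminaries

### 2.1 Some notations and basic results

The norm is Euclidean, $\langle m\rangle=\{1,\dots,m\}$, $e=(1,\dots,1)^\top$, and $\preceq$ is the componentwise order. We write

$$
\nu=\min_i\nu_i,\qquad q=1+\frac1\nu,\qquad p_0=q\Big(1-\frac1\rho\Big),\qquad \bar M=M\max\{1,D\}.
$$

Since $\rho_i\ge\rho\ge2$ and $q\ge2$, we have $1\le p_0\le p$. Let $\Phi=f_1+\dots+f_m$, and let $\Delta$ be an upper bound for $\Phi(x^0)-\min_\Omega\Phi$.

**Definition 2.1.** For $\sigma\in[2,\infty)$, a function $\phi$ is *$(\mu,\sigma)$-uniformly convex* on $\Omega$ if

$$
\phi((1-t)x+ty)\le(1-t)\phi(x)+t\phi(y)-\mu t(1-t)\|x-y\|^\sigma
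$$

for all $x,y\in\Omega$ and $t\in[0,1]$. It is $(\mu,\infty)$-uniformly convex if it is convex.

Accordingly, we put $\omega_i(r)=r^{\rho_i}$ if $\rho_i<\infty$, and $\omega_i(r)=0$ otherwise. We often use the elementary inequality

$$
a+b\ge a^{1-\alpha}b^\alpha\qquad(a,b>0,\ 0\le\alpha\le1). \tag{3}
$$

### 2.2 The gap function

For $x\in\Omega$, the gap function of [3] is

$$
\theta(x)=\min_{u\in\Omega}\max_{i\in\langle m\rangle}\{g_i(u)-g_i(x)+\langle\nabla h_i(x),u-x\rangle\}. \tag{4}
$$

It is nonpositive and vanishes exactly at the Pareto stationary points. Let $s(x)$ be any minimizer in (4). For a sequence $\{x^k\}$ we write $\gamma_k=|\theta(x^k)|$ and $r_k=\|s(x^k)-x^k\|$.

**Definition 2.2.** A point $x\in\Omega$ is an *$\varepsilon$-solution* if $F(x)\preceq F(x^0)$ and $|\theta(x)|<\varepsilon$.

For convex $H$ we also use the merit function $\delta(x)=\sup_{y\in\Omega}\min_i\{f_i(x)-f_i(y)\}$ (see [16]). In that case the gradient inequality gives $0\le\delta(x)\le|\theta(x)|$.

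**Remark 2.3.** The scalar analysis in [11] rests on the inequality $|\theta(x)|\ge\mu\|s(x)-x\|^\rho$. No inequality of this form follows from (A2). On $\Omega=[0,1]$, take $g_1(x)=x^2$, $g_2=h_1=0$ and $h_2(x)=\varepsilon x$ with $\varepsilon<1$. Then $s(1)=0$, while $|\theta(1)|=\varepsilon$.

Thus $s(x)$ may stay far from $x$, and the step sizes may stay small. We use instead the fact that a small step towards a distant point produces a large decrease in $\Phi$. The source of this decrease is the slack in Jensen's inequality for the regularizers (compare [9, 14] for $m=1$).

**Lemma 2.4.** *Suppose that (A1)–(A3) hold. Let $x\in\Omega$, $r=\|s(x)-x\|$, $t\in[0,1]$ and $x_t=x+t(s(x)-x)$. Then*

$$
f_i(x_t)\le f_i(x)-t|\theta(x)|-S_i+\frac{M}{1+\nu_i}(tr)^{1+\nu_i},\qquad i\in\langle m\rangle, \tag{5}
$$

*where $S_i\ge\mu t(1-t)\omega_i(r)$ and $\sum_iS_i\ge\mu t(1-t)r^\rho$.*

*Proof.* Let $S_i=(1-t)g_i(x)+tg_i(s(x))-g_i(x_t)$. The two lower bounds are (A3) and (A2). Integrating (A1) along the segment gives

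$$
h_i(x_t)\le h_i(x)+t\langle\nabla h_i(x),s(x)-x\rangle+\frac{M}{1+\nu_i}(tr)^{1+\nu_i}.
$$

Add $g_i(x_t)=g_i(x)+t\,(g_i(s(x))-g_i(x))-S_i$ and use (4). ∎

Assumptions (A1)–(A3) are in force throughout Sections 3 and 4. Asymptotic statements refer to runs that do not terminate.

## 3 The parameter-dependent generalized multiobjective conditional gradient method

In this section $\nu_i=\nu$ and $\rho_i=\infty$ for all $i$, so only (A2) is added to the setting of [6]. Then $p=\max\{1/\nu,\,p_0\}$. The method uses neither $\mu$ nor $\rho$.

> **Algorithm 1** (PGM-CondG [6]). Choose $x^0\in\Omega$. For $k=0,1,\dots$:
>
> 1. Compute $s(x^k)$ and $\theta(x^k)$. Stop if $\theta(x^k)=0$.
> 2. Set $t_k=\min\{1,(\gamma_k/(Mr_k^{1+\nu}))^{1/\nu}\}$.
> 3. Set $x^{k+1}=x^k+t_k(s(x^k)-x^k)$.

Define $A=M^{1/\nu}D^{q-\rho}/\mu$ if $\rho\le q$, and $A=M^{1/\nu}\mu^{-q/\rho}$ if $\rho>q$.

**Lemma 3.1.** *Algorithm 1 satisfies $F(x^{k+1})\preceq F(x^k)$ and*

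$$
\Phi(x^k)-\Phi(x^{k+1})\ge\frac1q\min\Big\{\frac{\gamma_k}2,\frac{\gamma_k^p}A\Big\}.
$$

*Proof.* Since $Mt_k^\nu r_k^{1+\nu}\le\gamma_k$, inequality (5) gives $f_i(x^k)-f_i(x^{k+1})\ge t_k\gamma_k/q+S_i\ge0$. Summing over $i$, we obtain

$$
\Phi(x^k)-\Phi(x^{k+1})\ge t_k\gamma_k/q+\mu t_k(1-t_k)r_k^\rho.
$$

*Case 1.* Let $t_k\ge1/2$. The right-hand side is then at least $\gamma_k/(2q)$.

*Case 2.* Let $t_k<1/2$. Then $t_k=(\gamma_k/M)^{1/\nu}r_k^{-q}$ and $1-t_k\ge1/q$. The right-hand side is therefore at least

$$
\frac1q\Big(\frac{\gamma_k}M\Big)^{1/\nu}\frac{\gamma_k+\mu r_k^\rho}{r_k^q}.
$$

If $\rho\le q$, the last fraction is at least $\mu D^{\rho-q}$. If $\rho>q$, it is at least $\mu^{q/\rho}\gamma_k^{1-q/\rho}$, by (3). Either way the decrease is at least $\gamma_k^p/(qA)$. ∎

**Theorem 3.2.** *Let $\{x^k\}$ be generated by Algorithm 1. Then*

*(i) $\sum_k|\theta(x^k)|^p<\infty$;*

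*(ii) for all $k\ge0$,*

$$
\min_{0\le j\le k}|\theta(x^j)|\le\max\left\{\frac{2q\Delta}{k+1},\Big(\frac{qA\Delta}{k+1}\Big)^{1/p}\right\}.
$$

*In particular, the rate is $O(k^{-\nu})$ if one regularizer is strongly convex.*

*Proof.* Lemma 3.1 gives $\sum_k\min\{\gamma_k/2,\gamma_k^p/A\}\le q\Delta$. One of the first $k+1$ terms is thus at most $q\Delta/(k+1)$, which proves (ii). It also follows that $\gamma_k\to0$. Since $p\ge1$, we eventually have $\gamma_k\ge\gamma_k^p$, and (i) follows. ∎

For convex $H$, summability sharpens the rate $O(k^{-\nu})$ of [6].

**Theorem 3.3.** *If $H$ is convex and $\rho\le q$, then Algorithm 1 satisfies $\delta(x^k)=o(k^{-\nu})$.*

*Proof.* The sequence $\delta(x^k)^{1/\nu}$ is nonincreasing by Lemma 3.1 and summable by Theorem 3.2(i). Hence it is $o(1/k)$. ∎

## 4 A parameter-free generalized multiobjective conditional gradient method

We return to arbitrary $\nu_i$ and $\rho_i$. In this section, $c$ and $C$ denote positive constants that depend only on $m$, $M$, $\mu$, $D$ and the exponents. They may change from line to line.

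The admissible step size depends strongly on $r_k$, which can jump between iterations. We therefore use the doubling and halving rule familiar from [11, 13], but store one step size for each dyadic scale of $r_k$.

> **Algorithm 2.** Choose $x^0\in\Omega$. Let $T_b$ have the default value 1 for every integer $b$. For $k=0,1,\dots$:
>
> 1. Compute $s(x^k)$ and $\theta(x^k)$. Stop if $\theta(x^k)=0$.
> 2. Set $b_k=\lceil\log_2r_k\rceil$ and $t=\min\{1,2T_{b_k}\}$.
> 3. Halve $t$ as often as needed to obtain
> $$F(x^k+t(s(x^k)-x^k))\preceq F(x^k)-\tfrac12t\gamma_ke. \tag{6}$$
> 4. Set $t_k=t$, $T_{b_k}=t$ and $x^{k+1}=x^k+t_k(s(x^k)-x^k)$.

For $\varepsilon\in(0,1]$ and $r\in(0,D]$, define

$$
\tau(\varepsilon,r)=\min\left\{\frac12,\ \min_{i}\Big(\frac{\varepsilon+\mu\omega_i(r)}{2Mr^{1+\nu_i}}\Big)^{1/\nu_i}\right\},\qquad
\kappa=\max_i\Big(\frac1{\nu_i}-\frac{q_i}{\rho_i}\Big)\ge0.
$$

**Lemma 4.1.** *Let $\varepsilon\in(0,1]$ and $r,r'\in(0,D]$.*

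*(i) If $\gamma_k\ge\varepsilon$ and $0<t\le\tau(\varepsilon,r_k)$, then (6) holds.*

*(ii) If $r/2\le r'\le2r$, then $\tau(\varepsilon,r')\ge c\,\tau(\varepsilon,r)$.*

*(iii) $\tau(\varepsilon,r)\ge c\,\varepsilon^\kappa$.*

*(iv) $\tau(\varepsilon,r)\,(\varepsilon+r^\rho)\ge c\,\varepsilon^p$.*

*Proof.* (i) We have $M(tr_k)^{1+\nu_i}\le t(\varepsilon+\mu\omega_i(r_k))/2\le t\gamma_k/2+S_i$. Substitute this in (5).

(ii) The numerator and the denominator of each fraction change by bounded factors.

(iii) Up to constant factors, the $i$-th term in $\tau$ equals

$$
\tau_i=(\varepsilon+\omega_i(r))^{1/\nu_i}r^{-q_i}.
$$

If $\rho_i=\infty$, use $r\le D$. Otherwise, use (3) with $\alpha=(1+\nu_i)/\rho_i$.

(iv) The term $1/2$ contributes at least $\varepsilon/2\ge\varepsilon^p/2$. If $\rho\ge q_i$, then (3) gives $\varepsilon+r^\rho\ge\varepsilon^{1-q_i/\rho}r^{q_i}$, and so $\tau_i(\varepsilon+r^\rho)\ge\varepsilon^{p_i}$. If $\rho<q_i$, we use

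$$
\tau_i\,(\varepsilon+r^\rho)\ge(\varepsilon+\omega_i(r))^{1/\nu_i}r^{\rho-q_i}.
$$

For $\rho_i=\infty$, this is at least $D^{\rho-q_i}\varepsilon^{p_i}$. For $\rho_i<\infty$, it is at least $\varepsilon^{p_i}$, by (3) with $\alpha=\nu_i(q_i-\rho)/\rho_i\in(0,1)$. ∎

By item (i), the line search terminates. The next proposition bounds its total cost.

**Proposition 4.2.** *Suppose that $\gamma_k\ge\varepsilon$ for all $k<K$, where $\varepsilon\in(0,1]$. Then Algorithm 2 has $t_k\ge c\,\tau(\varepsilon,r_k)$ for $k<K$. These iterations test (6) at most $4K+C\log^2(2/\varepsilon)$ times in total.*

*Proof.* We show by induction that

$$
t_k\ge\tfrac12\min\{\tau(\varepsilon,r_j):j\le k,\ b_j=b_k\}. \tag{7}
$$

If a trial is rejected in iteration $k$, then $2t_k>\tau(\varepsilon,r_k)$ by Lemma 4.1(i). Otherwise $t_k$ is at least the stored value $T_{b_k}$, which is either 1 or an earlier step at the same scale. This proves (7), and Lemma 4.1(ii) gives the first claim.

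An iteration that changes the stored value from $T$ to $T'$ makes at most $2+\log_2(T/T')$ tests. The total is therefore at most $2K+\sum_b\log_2(1/T_b)$, where $b$ runs over the visited scales and $T_b$ is the final value.

If $2M2^{b(1+\nu_i)}\le\varepsilon$ for all $i$, then $\tau=1/2$ at scale $b$, and $T_b\ge1/4$ by (7). Such scales contribute at most $2K$. Since $2^b<2D$, there are at most $C\log(2/\varepsilon)$ other scales. Each of them contributes at most $C\log(2/\varepsilon)$, by (7) and Lemma 4.1(iii). ∎

A line search may accept a step so long that the Hölder remainder cancels the terms $S_i$ in (5). The following lemma shows that such a step still makes enough progress.

**Lemma 4.3.** *In the notation of Lemma 2.4, suppose that $|\theta(x)|\ge\varepsilon$ with $\varepsilon\in(0,1]$, and that $F(x_t)\preceq F(x)-\frac14t|\theta(x)|e$. Then*

$$
\Phi(x)-\Phi(x_t)\ge c\min\{\varepsilon^{p_0},\ t(\varepsilon+r^\rho)\}.
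$$

*Proof.* The decrease is at least $t\varepsilon/4$, which suffices if $t\ge1/2$ or $r^\rho\le\varepsilon$. So let $t<1/2$ and $r^\rho>\varepsilon$. Summing (5) gives

$$
\Phi(x)-\Phi(x_t)\ge t\varepsilon+\tfrac12\mu tr^\rho-m\bar M(tr)^{1+\nu}.
$$

*Case 1.* If $m\bar M(tr)^{1+\nu}\le\mu tr^\rho/4$, then the decrease is at least $t\varepsilon+\mu tr^\rho/4$.

*Case 2.* Otherwise $t^\nu>c\,r^{\rho-1-\nu}\ge c\,\varepsilon^{1-(1+\nu)/\rho}$, because $\rho\ge1+\nu$. Hence $t\varepsilon/4\ge c\,\varepsilon^{p_0}$. ∎

**Theorem 4.4.** *For every $\varepsilon\in(0,1]$, Algorithm 2 reaches an $\varepsilon$-solution after at most $C\Delta\varepsilon^{-p}$ steps and $C(\Delta\varepsilon^{-p}+\log^2(2/\varepsilon))$ evaluations of $F$.*

*Proof.* By (6), every iterate satisfies $F(x^k)\preceq F(x^0)$. Suppose that $\gamma_k\ge\varepsilon$ for all $k<K$. By Proposition 4.2, Lemma 4.1(iv) and Lemma 4.3, each of these steps decreases $\Phi$ by at least $c\varepsilon^p$. Hence $K\le C\Delta\varepsilon^{-p}$. Proposition 4.2 then bounds the evaluations. ∎

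The same lemmas apply to FGM-CondG [6]. In iteration $k$, that method tries $L=L_{k-1}/2,\,L_{k-1},\,2L_{k-1},\dots$ with the step $t=\min\{1,\gamma_k/(2Lr_k^2)\}$. It accepts as $(L_k,t_k)$ the first pair satisfying

$$
F(x^k+t(s(x^k)-x^k))\preceq F(x^k)+\big(-\tfrac12t\gamma_k+\tfrac12Lt^2r_k^2\big)e. \tag{8}
$$

**Theorem 4.5.** *For $\varepsilon\in(0,1]$, FGM-CondG reaches an $\varepsilon$-solution in*

$$
O\Big(\min\big\{\varepsilon^{-p}\log(2/\varepsilon),\ \varepsilon^{-(q-2/\rho)}\big\}\Big)
$$

*iterations, where the constant also depends on $\Delta$ and $L_{-1}$. For $\rho=2$, this is $O(\varepsilon^{-1/\nu})$.*

*Proof.* Consider the iterations before the first one with $\gamma_k<\varepsilon$. Since $Ltr_k^2\le\gamma_k/2$, every accepted step satisfies the hypothesis of Lemma 4.3.

If $(L,t)$ is rejected and $a=tr_k$, then (5) gives $\bar Ma^{1+\nu}>t\gamma_k/2+La^2/2$. As $t\ge a/D$, it follows that $a^\nu>\varepsilon/(2\bar MD)$, and then $L<2\bar Ma^{\nu-1}\le C\varepsilon^{2-q}$. Consequently $L_k=O(\varepsilon^{2-q})$, uniformly in $k$. By (3),

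$$
t_k(\varepsilon+r_k^\rho)\ge\min\{\varepsilon,\ \varepsilon^{2-2/\rho}/(2L_k)\},
$$

which is at least a constant times $\varepsilon^{q-2/\rho}$. Since $q-2/\rho\ge p_0$, Lemma 4.3 gives the second bound.

Call an iteration *idle* if it rejects no trial and has $t_k<1$. Such an iteration has $L_k=L_{k-1}/2$ and $L_k>\varepsilon/(2D^2)$. There are therefore $O(\log(2/\varepsilon))$ idle iterations in a row at most. Every other iteration has $t_k\ge\tau(\varepsilon,r_k)/2$, because (6) implies (8) and doubling $L$ at most halves $t$. It thus decreases $\Phi$ by at least $c\varepsilon^p$. This gives the first bound. ∎

For convex $H$, we obtain a rate in which each Hölder exponent is paired with the regularizer of the same objective.

**Theorem 4.6.** *If $H$ is convex, then Algorithm 2 satisfies $\delta(x^k)=O(k^{-1/\kappa})$ when $\kappa>0$. When $\kappa=0$, $\delta(x^k)$ converges to zero linearly.*

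*Proof.* Write $\delta_k=\delta(x^k)$. By (6), $\delta_{k+1}\le\delta_k-t_k\gamma_k/2$. In particular, $\delta_k>0$ and $\gamma_j\ge\delta_j\ge\delta_k$ for $j\le k$. Apply Proposition 4.2 and Lemma 4.1(iii) with $\varepsilon=\min\{1,\delta_k\}$ to get

$$
\delta_{k+1}\le\delta_k\big(1-c\min\{1,\delta_k\}^\kappa\big).
$$

This settles the case $\kappa=0$. If $\kappa>0$, then eventually $\delta_k\le1$, and from then on $\delta_{k+1}^{-\kappa}\ge\delta_k^{-\kappa}+c\kappa$. ∎

## 5 A matching lower bound

A *first-order algorithm* is given $G$, $x^0$, $\varepsilon$ and all the constants. It may perform any computation with $G$ and may use randomness. It learns about $H$ only by querying the values and gradients of $h_1,\dots,h_m$ at points of $\mathbb R^n$.

**Theorem 5.1.** *Fix $m\ge2$, exponents $\nu_i,\rho,\rho_i$ as in (A1)–(A3), and $M,D,\Delta>0$. There are $\mu_0,c_0,\varepsilon_0>0$ with the following property. For all $\mu\in(0,\mu_0]$ and $\varepsilon\in(0,\varepsilon_0]$, there is a finite family of problems with these parameters, sharing $n$, $G$ and $x^0$, such that every first-order algorithm making at most $c_0\varepsilon^{-p}$ queries fails on some member, with probability at least $1/2$, to return an $\varepsilon$-solution.*

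The bound on $\mu$ keeps the class nonconvex. For instance, if all $\nu_i=1$, all $\rho_i=2$ and $2\mu>M$, then every objective is strongly convex.

The proof follows the zero-chain strategy of Carmon et al. [4], with randomly hidden directions as in [4, 18]. It needs three further ingredients:

- a chain whose Hölder constant does not grow with its length;
- uniformly convex regularizers that are almost flat along the chain;
- a variable that trades one objective against the others at a prescribed rate.

The first is supplied by the following lemma, proved in Appendix A.

**Lemma 5.2.** *For each $\nu\in(0,1]$ there is $C_\nu\ge1$ with the following property. Let $w>0$ and $w^{1+\nu}\le\lambda\le1$. Then there are an integer $N\ge\lambda w^{-1-\nu}/2$, widths $a_1,\dots,a_N\in[4w,4]$ and a smooth function $U:\mathbb R^N\to[0,C_\nu\lambda]$, whose gradient is $\nu$-Hölder with constant $C_\nu$, such that:*

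- **(C1)** *for each $l\in\langle N\rangle$, if $z_j<w$ for all $j\ge l$, then $U(z)=U(z_1,\dots,z_l,0,\dots,0)$;*
- **(C2)** *$\partial_jU(z)\ge0$ for all $z$ and $j$, with equality if $z_j\ge a_j$;*
- **(C3)** *if $z\succeq0$ and $z_N\le a_N/2$, then $\partial_jU(z)\ge w^\nu+a_j$ for some $j$.*

We now define the problems. Relabel the objectives so that $p=p_1$, and let $\varepsilon\in(0,1]$. Put

$$
r=\begin{cases}\varepsilon^{1/\rho},&\rho\ge q_1,\\ \varepsilon^{1/\rho_1},&\rho<q_1,\end{cases}
\qquad\lambda=\frac\varepsilon{r^\rho},\qquad w=\Big(\frac\varepsilon r\Big)^{1/\nu_1}.
$$

These choices give

$$
\omega_1(r)\le\varepsilon\le r^\rho\le1,\qquad\lambda w^{-1-\nu_1}=\varepsilon^{1-q_1}r^{q_1-\rho}=\varepsilon^{-p}. \tag{9}
$$

Hence Lemma 5.2 applies with the exponent $\nu_1$, and $N\ge\varepsilon^{-p}/2$. Write $C_*=C_{\nu_1}$ and $\Lambda=6C_*+15$, and fix an integer $n'\ge18N\Lambda^2/w^2$.

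The variable is $x=(v,y)$, where $y\in\mathbb R$ and $v$ has coordinates $v_{j,l}$ with $j\in\langle N\rangle$ and $l\in\langle n'\rangle$. Let

$$
\Omega=\{(v,y):v\succeq0,\ \|v\|\le\Lambda,\ 0\le y\le\varepsilon\},\qquad x^0=0.
$$

Let $P$ be the projection onto the box $\mathcal C=\{v:0\le v_{j,l}\le a_j\text{ for all }j,l\}$. For $\sigma\in[2,\infty)$, define

$$
\psi(v)=\langle Pv,v\rangle-\tfrac12\|Pv\|^2,\qquad\phi_\sigma(v,y)=\psi(v)+\|v-Pv\|^\sigma+y^2.
$$

Here $\psi$ is a Huber function, with $\nabla\psi(v)=Pv$ and $\psi(v)\ge\psi(Pv)=\frac12\|Pv\|^2$. Put $\phi_\infty=0$.

The family is indexed by $\pi\in\langle n'\rangle^N$. Write $v_\pi=(v_{1,\pi_1},\dots,v_{N,\pi_N})$. Let $\zeta$ be a smooth function equal to 1 for $\|v\|\le2\Lambda$ and to 0 for $\|v\|\ge3\Lambda$. With $\iota_\Omega$ the indicator function of $\Omega$, set

$$
\begin{aligned}
g_1&=\phi_{\rho_1}+\iota_\Omega,& h_1(v,y)&=-6\zeta(v)U(v_\pi)+\lambda\Lambda y/\varepsilon,\\
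g_i&=\phi_\rho+\iota_\Omega,& h_i(v,y)&=-\Lambda y/\varepsilon\qquad(i\ge2).
\end{aligned} \tag{10}
$$

**Proposition 5.3.** *The problems (10) satisfy (A1)–(A3), with values of $M$, $D$, $\Delta$ and $\mu$ that do not depend on $\varepsilon$ or $\pi$.*

*Proof.* We can take $M=6C_*$ and $D=2\Lambda+1$. Since $f_i(0)\le0$ and $f_i\ge-\Lambda$ on $\Omega$, we can take $\Delta=m\Lambda$.

It remains to check uniform convexity. The gradient of $\|v-Pv\|^\sigma$ is $\sigma\eta(v)$, where $\eta(v)=\|v-Pv\|^{\sigma-2}(v-Pv)$ is normal to $\mathcal C$ at $Pv$. For $x,x'\in\Omega$, put $d_1=Pv-Pv'$ and $d_2=v-v'-d_1$. Then

$$
\langle d_1,v-v'\rangle\ge\|d_1\|^2,\qquad\langle\eta(v)-\eta(v'),d_1\rangle\ge0,\qquad\langle\eta(v)-\eta(v'),d_2\rangle\ge2^{2-\sigma}\|d_2\|^\sigma.
$$

These are, in order, firm nonexpansiveness of $P$, monotonicity of the normal cone, and the standard monotonicity inequality for $z\mapsto\|z\|^{\sigma-2}z$. One of $\|d_1\|$, $\|d_2\|$ and $|y-y'|$ is at least $\|x-x'\|/3$. Since $\|x-x'\|\le D$, we obtain

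$$
\langle\nabla\phi_\sigma(x)-\nabla\phi_\sigma(x'),x-x'\rangle\ge c\|x-x'\|^\sigma,
$$

with $c>0$ depending only on $\sigma$ and $D$. Integration gives

$$
\phi_\sigma(x')\ge\phi_\sigma(x)+\langle\nabla\phi_\sigma(x),x'-x\rangle+(c/\sigma)\|x'-x\|^\sigma.
$$

Apply this from a point of a segment to both endpoints and average. As $t^{\sigma-1}+(1-t)^{\sigma-1}\ge2^{2-\sigma}$, the function $\phi_\sigma$ is $(2^{2-\sigma}c/\sigma,\sigma)$-uniformly convex on $\Omega$.

This proves (A2), because $m\ge2$. It also proves (A3), because on a set of diameter $D$ uniform convexity of degree $\rho$ implies that of every larger degree. ∎

**Proposition 5.4.** *If $x=(v,y)\in\Omega$ satisfies $F(x)\preceq F(0)$ and $v_{N,\pi_N}<w$, then $\theta(x)\le-\varepsilon$.*

*Proof.* Put $\xi=\Lambda y/\varepsilon$. The $g_i$ are nonnegative and $F(0)\preceq0$. Hence $f_1(x)\le0$ gives $\xi\le6C_*$, and then $f_2(x)\le0$ gives $\frac12\|Pv\|^2\le6C_*$.

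By (C3), there is $j$ with $\partial_jU(v_\pi)\ge w^{\nu_1}+a_j$. Let $d$ be the unit vector of the coordinate $(j,\pi_j)$, and put

$$
E=r^\rho+a_jr,\qquad E_1=\varepsilon+a_jr,\qquad u=\Big(Pv+rd,\ y+\frac{3E\varepsilon}\Lambda\Big).
$$

By (9), we have $\varepsilon\le E\le5$ and $\lambda E\le E_1$. The point $u$ lies in $\Omega$, because $\xi+3E\le\Lambda$ and $\|Pv+rd\|\le\sqrt{12C_*}+1\le\Lambda$.

The derivative of $\psi$ along $d$ never exceeds $a_j$, so $\psi(Pv+rd)\le\psi(Pv)+a_jr\le\psi(v)+a_jr$. The distance from $Pv+rd$ to $\mathcal C$ is at most $r$, and the term $y^2$ grows by at most $\varepsilon$. Using (9) again,

$$
g_1(u)-g_1(x)\le2E_1,\qquad g_i(u)-g_i(x)\le2E\quad(i\ge2).
$$

Since $v\succeq0$, the vector $Pv$ differs from $v$ only in coordinates that exceed their widths. By (C2), the partial derivatives of $h_1$ at $x$ vanish in those coordinates. As $rw^{\nu_1}=\varepsilon$, we get

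$$
\langle\nabla h_1(x),u-x\rangle=-6r\,\partial_jU(v_\pi)+3\lambda E\le-3E_1.
$$

For $i\ge2$ we have $\langle\nabla h_i(x),u-x\rangle=-3E$. Inserting $u$ in (4) gives $\theta(x)\le-\min\{E_1,E\}\le-\varepsilon$. ∎

**Proposition 5.5.** *Let $\pi$ be uniformly distributed. An algorithm that makes at most $N-1$ queries returns an $\varepsilon$-solution of (10) with probability at most $1/2$.*

*Proof.* Fix the random seed. We may assume that exactly $N-1$ queries are made, and we count the output as the $N$-th point. Consider a modified run in which the $k$-th query is answered with $U(z)$ replaced by $U(z_1,\dots,z_k,0,\dots,0)$. Its $k$-th point $(v^k,y^k)$ depends only on $\pi_1,\dots,\pi_{k-1}$.

Call $k\in\langle N\rangle$ *lucky* if $\|v^k\|<3\Lambda$ and $v^k_{j,\pi_j}\ge w$ for some $j\ge k$. A vector of norm less than $3\Lambda$ has at most $9\Lambda^2/w^2$ coordinates that are at least $w$. Since $\pi_k,\dots,\pi_N$ are independent of $v^k$, the index $k$ is lucky with probability at most $9\Lambda^2/(w^2n')\le1/(2N)$. So with probability at least $1/2$, no index is lucky.

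In that event, each modified answer equals the true one. If $\|v^k\|\ge3\Lambda$, this holds because $\zeta$ and $\nabla\zeta$ vanish. Otherwise it follows from (C1), whose hypothesis defines an open set, so that the gradients agree as well as the values. The two runs therefore coincide. The output either lies outside $\Omega$ or has $v^N_{N,\pi_N}<w$. By Proposition 5.4, it is not an $\varepsilon$-solution. ∎

*Proof of Theorem 5.1.* Averaging over $\pi$ in Proposition 5.5 and using $N\ge\varepsilon^{-p}/2$ proves the claim for the constants of Proposition 5.3. For prescribed $M$, $D$ and $\Delta$, replace $G$ and $H$ by $\alpha G(\cdot/\beta)$ and $\alpha H(\cdot/\beta)$. Choose $\beta$ to meet the bound on the diameter, and then $\alpha$ small enough to meet the bounds $M$ and $\Delta$. The gap is multiplied by $\alpha$, and the moduli of uniform convexity are multiplied by fixed factors. This changes only $\mu_0$, $c_0$ and $\varepsilon_0$. ∎

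**Remark 5.6.** Theorem 5.1 shows that Algorithm 2 has optimal order in $\varepsilon$ for every choice of the exponents. It shows the same for Algorithm 1 on the class of Section 3. In (10), all objectives but one are uniformly convex, so assuming this does not lower the exponent.

**Remark 5.7.** The gap $|\theta(x)|$ is at most $1/m$ times the scalar conditional gradient gap of $\Phi$. Applying the bound of [11] to $\Phi$ therefore gives a point with $|\theta|<\varepsilon$ in $O(\varepsilon^{-p_0})$ iterations, although this point need not dominate $x^0$. If $\rho\ge q$, then $p=p_0$, and domination is obtained at the same order of cost. If $p>p_0$, every algorithm must pay a polynomial price for it. For example, with $\nu_i=1/2$ and one strongly convex regularizer, the cost rises from $O(\varepsilon^{-3/2})$ to $\Theta(\varepsilon^{-2})$.

## 6 Conclusions

Multiobjective conditional gradient methods benefit from curvature in any one regularizer, and even from curvature that appears only in their sum. One strongly convex regularizer lowers the nonconvex complexity bound from $O(\varepsilon^{-1-1/\nu})$ to $O(\varepsilon^{-1/\nu})$. In general, the first-order complexity of finding an approximately stationary point that dominates the starting point is $\Theta(\varepsilon^{-p})$, with $p$ given by (2), and a parameter-free method attains it.

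These results are theoretical, and the lower bound uses a dimension that grows as $\varepsilon$ decreases. We have not determined whether the logarithm in Theorem 4.5 is necessary, and we make no optimality claim for the convex rates.

## Appendix A

Here we prove Lemma 5.2. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\ge1$ on $[1/3,2/3]$. Constants $C$ depend only on $\nu$ and $\chi$. Put $B(R)=6R(w^\nu+4R)$.

**1. The case $\nu=1$.** A variant of the function in [4] suffices. Let $N=\lfloor\lambda/w^2\rfloor$, $a_j=4w$ and

$$
U(z)=30w^2\sum_{j=1}^N\left[\chi\Big(\frac{z_{j-1}}w-2\Big)\chi\Big(\frac{z_j/w+2}6\Big)+\chi\Big(\frac{z_j/w-1}3\Big)\right],
$$

with the convention $z_0=3w$. Then $0\le U\le60\lambda$, and the Hessian is tridiagonal with entries bounded by $C$. Properties (C1) and (C2) are immediate.

For (C3), take the first $j\ge1$ with $z_j\le3w$, so that $\chi(z_{j-1}/w-2)=1$. If $z_j\le2w$, the first term of the $j$-th summand gives $\partial_jU\ge5w$. Otherwise the second term does.

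For $\nu<1$, a sum of this kind has a Hölder constant that grows with $N$, because many terms can be active at once. We instead build a self-similar function in which completed parts are switched off. Its scaling is in the spirit of Whitney's example [17]. Let $\nu<1$ from now on.

**2. Chains.** A *chain* of height $A_U$ is a smooth function $U:\mathbb R^k\to[0,A_U]$, together with widths $a_j\ge4w$, that satisfies (C1)–(C3) with $k$ in place of $N$. For $R\ge w$, the function of one variable

$$
V_R(z)=B(R)\,\chi\big((z/R+2)/6\big)
$$

is a chain of width $4R$ and height $B(R)$.

**3. Concatenation.** Let $U$ be a chain in $z\in\mathbb R^k$ with last width $4R$, and let $V$ be a chain in new variables $z'$. Write $\chi_1=\chi(z_k/R-2)$ and $\chi_2=\chi((z_k/R-1)/3)$. Define $W=U\triangleright V$ by

$$
W(z,z')=(1-\chi_1)U(z)+\chi_1\big(A_U+V(z')\big)+B(R)\chi_2.
$$

We claim that $W$ is a chain, with the inherited widths and with height $A_W=A_U+A_V+B(R)$. Its gradient is

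$$
\nabla W=(1-\chi_1)\nabla U+\chi_1\nabla V+\beta\,d,\qquad\beta=(A_U+V-U)\,\partial_k\chi_1+B(R)\,\partial_k\chi_2\ge0, \tag{11}
$$

where $d$ is the unit vector of the coordinate $z_k$. Since $\beta=0$ for $z_k\ge4R$, property (C2) follows.

If $z_k<w$, then $W(z,z')=U(z)$, which gives (C1) for $l\le k$. For $l>k$, (C1) follows from the same property of $V$.

For (C3) there are three cases.

- If $z_k\le2R$, then $\chi_1=0$, and we use (C3) for $U$.
- If $2R\le z_k\le3R$, then $\partial_kW\ge B(R)/(3R)\ge w^\nu+4R$.
- If $z_k\ge3R$, then $\chi_1=1$, and we use (C3) for $V$.

**4. Smoothness of a concatenation.** For $h>0$, put

$$
\Gamma(U)=\sup\|\nabla U\|,\qquad\operatorname{osc}_h(U)=\sup_{\|z-\tilde z\|\le h}\|\nabla U(z)-\nabla U(\tilde z)\|.
$$

Let $Z=A_W/R+\Gamma(U)+\Gamma(V)$. In (11), the function $\beta$ is bounded by $CA_W/R$ and has Lipschitz constant at most $CZ/R$. Over a distance $h$, the weight $\chi_1$ changes by at most $C\min\{1,h/R\}$. The first two terms of (11) form a convex combination, and so

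$$
\begin{aligned}
\Gamma(W)&\le\max\{\Gamma(U),\Gamma(V)\}+CA_W/R,\\
\operatorname{osc}_h(W)&\le\max\{\operatorname{osc}_h(U),\operatorname{osc}_h(V)\}+CZ\min\{1,h/R\}.
\end{aligned} \tag{12}
$$

**5. The recursion.** Let $R_\ell=2^{\ell/(1+\nu)}w$, and let $\bar\ell\ge0$ be the largest integer with $R_{\bar\ell}^{1+\nu}\le\lambda$. In particular, $R_{\bar\ell}\le1$. Using new variables for each copy, define

$$
U_0=V_{R_0},\qquad U_\ell=U_{\ell-1}\triangleright(U_{\ell-1}\triangleright V_{R_\ell}),\qquad U=U_{\bar\ell}.
$$

The last width of $U_\ell$ is $4R_\ell$. The chain $U$ has $N=2^{\bar\ell+1}-1\ge\lambda w^{-1-\nu}/2$ variables, with widths in $[4w,4]$.

The heights satisfy $A_\ell=2A_{\ell-1}+2B(R_{\ell-1})+B(R_\ell)$. Since $R_\ell^{1+\nu}=2R_{\ell-1}^{1+\nu}$, for $\ell\le\bar\ell$ we have

$$
\frac{A_\ell}{R_\ell^{1+\nu}}\le2\sum_{j=0}^\ell\frac{B(R_j)}{R_j^{1+\nu}}=12\sum_{j=0}^\ell\Big[\Big(\frac w{R_j}\Big)^\nu+4R_j^{1-\nu}\Big]\le C.
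$$

The last inequality holds because $(w/R_j)^\nu$ and $R_j^{1-\nu}$ are nonconstant geometric sequences bounded by 1. In particular, $U\le C\lambda$.

Since $w\le R_\ell\le1$, we have $\Gamma(V_{R_\ell})\le CR_\ell^\nu$ and $\operatorname{osc}_h(V_{R_\ell})\le CR_\ell^\nu\min\{1,h/R_\ell\}$. The first line of (12) gives $\Gamma(U_\ell)\le\Gamma(U_{\ell-1})+CR_\ell^\nu$. Summing this geometric series yields $\Gamma(U_\ell)\le CR_\ell^\nu$. The second line of (12) then gives

$$
\operatorname{osc}_h(U_\ell)\le\operatorname{osc}_h(U_{\ell-1})+CR_\ell^\nu\min\{1,h/R_\ell\}.
$$

Summing over $\ell$, we conclude that

$$
\operatorname{osc}_h(U)\le C\sum_{R_\ell\le h}R_\ell^\nu+Ch\sum_{R_\ell>h}R_\ell^{\nu-1}\le Ch^\nu.
$$

This is the required Hölder bound. ∎
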